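# Can ResNet Learn to Arbitrary Accuracy, Under Every Distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can a residual network trained by a gradient method learn a hierarchical target to any desired accuracy, whatever the input distribution?

Allen-Zhu and Li proved that a three-layer ReLU ResNet learns targets $\mathcal H=\mathcal F+\alpha\,\mathcal G(\mathcal F)$ to risk $O(\mathsf{OPT})+\delta$ from $\widetilde O(1/\delta^2)$ samples, provided $\delta\gtrsim\alpha^4$. More data does not lower this floor. Their follow-up work removes it for quadratic networks, under distributional assumptions.

We remove the floor in the distribution-free setting. For the same ReLU network, SGD on the squared loss, projected onto one Euclidean ball around the initialization, reaches risk $(1+O(\alpha^2))\mathsf{OPT}+\varepsilon$ in polynomial time for every $\varepsilon>0$. Risk $O(\mathsf{OPT})+\varepsilon$ requires only $\widetilde O(1/\varepsilon)$ samples, which is optimal up to logarithms. As a consequence, for one fixed $\mathcal G$ and a fixed $\alpha$, the network reaches vanishing risk from $\widetilde O(d)$ samples, while every kernel method needs $d^{\omega(1)}$.

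The proof shows that the error of the lower layer is essentially a change of coordinates. An energy inequality from fluid dynamics shows that the upper layer can compensate for it.

## 1 Introduction

A kernel method fixes its features before it sees any label. A multi-layer network can learn a simple signal in one layer and use it as the input of the next. Allen-Zhu and Li [1] turned this difference into a theorem that holds for every input distribution. Their three-layer ResNet learns $\mathcal F+\alpha\mathcal G(\mathcal F)$ at a cost governed by the complexities of $\mathcal F$ and $\mathcal G$ separately, although the composition can be far more complex than either.

Their guarantee stops at risk $\alpha^4$, so it falls short of PAC learning [1, Remark 6.1]. Later work reaches arbitrary accuracy in other settings.

- Backward feature correction [2] handles many layers. It uses quadratic activations and assumptions such as hypercontractivity of the inputs.
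- Layer-wise training learns hierarchical targets over Gaussian or spherical inputs [8, 12, 21].
- Daniely [9] learns deep hierarchies distribution-free, when the intermediate levels are themselves labeled. Barzilai [5] and Chen, Liang and Wang [6] give distribution-free separations from fixed features for particular Boolean classes.
- The Isotron and its successors [13, 14, 15] learn a scalar monotone function of a linear predictor distribution-free. They use isotonic regression or calibration steps in place of backpropagation.

On the landscape side, Bartlett, Evans and Long [4] show that compositions of near-identity maps have no bad critical points when each layer may move in an arbitrary functional direction. This does not control the complexity of the direction, on which time and sample bounds depend. To our knowledge, the following question has remained open:

*Can a three-layer ReLU ResNet learn this concept class to arbitrary accuracy, efficiently and under every distribution?*

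We show that it can, with a nearly optimal number of samples.

**Roadmap.** Sections 2 and 3 describe the upper and lower bounds. Sections 4 and 5 fix the notation and the concept class. Section 6 states the main theorem and explains its proof, and Section 7 proves the lower bounds. The appendix proves the main theorem.

## 2 Positive Result: Three-Layer ResNet Without an Error Floor

The learner is the network analyzed in [1, Section 6]:

$$
\mathsf{out}_1(x)=\mathbf A\sigma(\mathbf W(x,1)),\qquad 
\mathsf{out}(x)=\mathsf{out}_1(x)+\mathbf A\sigma\big(\mathbf V(\mathsf{out}_1(x),1)\big).\tag{2.1}
$$

Here $\sigma$ is the ReLU, $\mathbf W\in\mathbb R^{m\times(d+1)}$, $\mathbf V\in\mathbb R^{m\times(k+1)}$ and $\mathbf A\in\mathbb R^{k\times m}$. The target is

$$\mathcal H(x)=\mathcal F(x)+\alpha\,\mathcal G(\mathcal F(x)),\tag{2.2}$$

where $\mathcal F$ and $\mathcal G$ have complexities $C_{\mathcal F}$ and $C_{\mathcal G}$, defined in Section 5. Labels are bounded and otherwise arbitrary. We write

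$$\mathsf{risk}(f)=\mathbb E_{(x,y)\sim\mathcal D}|y-f(x)|^2,\qquad \mathsf{OPT}=\mathsf{risk}(\mathcal H).$$

**Theorem 1** (sketched). *Suppose $\alpha C_{\mathcal G}\le c/k$. For every distribution and every $\varepsilon>0$, projected SGD finds in polynomial time a network (2.1) with expected risk at most*

$$\big(1+O(\alpha^2C_{\mathcal G}^2)\big)\mathsf{OPT}+\varepsilon,\qquad\text{using }\ N=\widetilde O\Big(\frac{kC_{\mathcal F}^2}{\varepsilon}\cdot\frac{\mathsf{OPT}+\varepsilon}{\varepsilon}\Big)\ \text{ samples.}$$

### 2.1 Our Contributions

The theorem improves [1, Theorem 1] in three respects.

| | [1] | This paper |
|---|---|---|
| Attainable additive error $\varepsilon$ | $\varepsilon\ge\widetilde\Theta(k^2\alpha^4C_{\mathcal G}^4)$ | every $\varepsilon>0$ |
| Factor multiplying $\mathsf{OPT}$ | $O(1)$ | $1+O(\alpha^2C_{\mathcal G}^2)$ |
| Samples for risk $O(\mathsf{OPT})+\varepsilon$ | $\widetilde O(kC_{\mathcal F}^2/\varepsilon^2)$ | $\widetilde O(kC_{\mathcal F}^2/\varepsilon)$ |

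The condition on $\alpha$ is independent of $\varepsilon$, $d$, $m$ and $C_{\mathcal F}$. For fixed $k$, we also allow any $\mathcal G$ with $k+4$ bounded derivatives, whereas [1] requires analytic functions.

**Differences in the setting.** The architecture and the loss are those of [1], and our initialization scales lie in the ranges allowed there. The algorithm differs in two ways: it also trains $\mathbf A$, and it projects onto a ball. We do not decide whether unprojected SGD on $\mathbf W,\mathbf V$ alone has an error floor.

In our scaling the learning is carried by $\mathbf A$. This matrix is a factor of the middle layer, so training it changes the features of the second hidden layer. Theorem 2 below confirms that the learner is not a kernel method.

Our range of $\alpha$ is smaller than that of [1] by a factor $\sqrt k$, up to logarithms. In the omitted range, the floor of [1] is already at least of order $\alpha^2C_{\mathcal G}^2$, which bounds the error of ignoring $\mathcal G$ altogether. Our polynomial bounds on time and width have large exponents, which we have not optimized.

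## 3 Negative Results

### 3.1 Limitation of Kernel Methods

Without the floor, the gap to kernels becomes superpolynomial even when $k$, $\mathcal G$ and $\alpha$ are all fixed.

**Theorem 2** (sketched). *Let $k=1$ and $\mathcal G(z)=e^z$, let $\alpha>0$ be a small absolute constant, and let $\mathcal F$ range over a suitable family of linear functions. ResNet reaches risk $\varepsilon$ from $\widetilde O(d/\varepsilon)$ samples. Every kernel method needs $d^{\omega(1)}$ samples for risk $o(1)$, and $d^{\Omega(\log d/\log\log d)}$ samples for risk $1/d$.*

### 3.2 Limitation of All Learners

**Theorem 3** (sketched). *Even when $k=1$ and $\mathsf{OPT}=0$, every learner needs $\Omega(C_{\mathcal F}^2/\varepsilon)$ samples for risk $\varepsilon$.*

## 4 Notations

We use $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. We write $\bar z=(z,1)$ and take $\sigma'(u)=\mathbb 1_{u\ge0}$. The squared Hilbert norm of a vector-valued function is the sum of the squared norms of its coordinates.

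**The ReLU norm.** For $v\sim\mathcal N(0,\mathbf I)$ and a square-integrable $\mathbb R^k$-valued function $a$, consider

$$g(z)=\mathbb E_v\big[a(v)\,\sigma(\langle v,\bar z\rangle)\big].\tag{4.1}$$

We let $\|g\|_{\mathcal R}$ be the least $\|a\|_{L^2}$ among such representations.

**Function complexity.** For $\phi(z)=\sum_ic_iz^i$, let $\mathfrak C(\phi)=\sum_i(i+1)|c_i|$. Up to an absolute constant, this is the measure $\mathfrak C_{\mathfrak s}$ of [1].

## 5 Concept Class

Throughout, $|x|=1$ and $|y|\le B$ on the support of $\mathcal D$, and $C_{\mathcal F}\ge1$. The first class is Concept 1 of [1].

**Concept 1.** *The target is (2.2), with $|\mathcal F(x)|=1$ on the support of $\mathcal D$, and*

$$\mathcal F_r(x)=\sum_{i\le p_{\mathcal F}}a^*_{\mathcal F,r,i}\,\mathcal F_{r,i}(\langle w^*_{r,i},x\rangle),\qquad \mathcal G_r(z)=\sum_{i\le p_{\mathcal G}}a^*_{\mathcal G,r,i}\,\mathcal G_{r,i}(\langle v^*_{r,i},z\rangle).$$

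*The coefficients $a^*$ lie in $[-1,1]$, and $|w^*_{r,i}|=|v^*_{r,i}|=1/\sqrt2$. The complexities are any bounds $C_{\mathcal F}\ge\sqrt k\,p_{\mathcal F}\max_{r,i}\mathfrak C(\mathcal F_{r,i})$ and $C_{\mathcal G}\ge\sqrt k\,p_{\mathcal G}\max_{r,i}\mathfrak C(\mathcal G_{r,i})$.*

The second class drops analyticity and the normalization of $\mathcal F$.

**Concept 2.** *The target is (2.2), with $\|\mathcal F\|_{\mathcal R}\le C_{\mathcal F}$ and with $|\mathcal F(x)|\le R$ on the support of $\mathcal D$. On the ball of radius $R+1$, all derivatives of $\mathcal G$ of orders $0,\dots,k+4$ are continuous and bounded by $C_{\mathcal G}$.*

For unit inputs, this contains Concept 2 of [1], if the complexity there is measured by $\sum_i2^i|c_i|$.

Under Concept 1, all constants in this paper are absolute. Under Concept 2 they may depend on $k$ and $R$, and on nothing else.

## 6 Overview of Theorem 1

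The entries of $\Theta_0=(\mathbf A_0,\mathbf W_0,\mathbf V_0)$ are independent centered Gaussians with variances $1/m$, $\sigma_w^2$ and $\sigma_v^2/m$, respectively. Given $\rho>0$ and a horizon $T$, set

$$\lambda=\frac{C\,C_{\mathcal F}}{\rho},\qquad \sigma_v=s=m^{1/10},\qquad\sigma_w=\frac{\lambda s}{\sqrt m},\qquad\eta=T^{-3/4},$$

where $C$ is a sufficiently large constant.

**Algorithm 1** (projected SGD). For $t=0,\dots,T-1$:

1. Draw one example $(x_t,y_t)$.
2. Take a gradient step of size $\eta/s^2$ from $\Theta_t$ on $\frac12|y_t-\mathsf{out}(\Theta;x_t)|^2$.
3. Let $\Theta_{t+1}$ be the projection of the result onto $\{\Theta:\|\Theta-\Theta_0\|_F\le\rho/s\}$.

Let $\overline{\mathsf{risk}}=\frac1T\sum_{t<T}\mathbb E\,\mathsf{risk}(\mathsf{out}(\Theta_t;\cdot))$, where the expectation is over the examples. This is the expected risk of a uniformly chosen iterate.

**Theorem 1.** *There are constants $c,C>0$ such that the following holds under Concept 1 or Concept 2. Suppose*

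$$C\alpha C_{\mathcal G}\le\rho\le c/k .$$

*Let $\varepsilon\in(0,1)$, $T\ge\mathsf{poly}(k,C_{\mathcal F},B,\rho^{-1},\varepsilon^{-1})$ and $m\ge\mathsf{poly}(T,d,k,C_{\mathcal F},B,\rho^{-1})$. With probability at least $0.99$ over $\Theta_0$, the following hold for all such $\mathcal D$ and $\mathcal H$.*

*(a) If every step uses a fresh example from $\mathcal D$, then*

$$\overline{\mathsf{risk}}\le(1+O(\rho^2))\,\mathsf{OPT}+\varepsilon .$$

*If moreover $\mathbb E[y\mid x]=\mathcal H(x)$, then $\overline{\mathsf{risk}}\le\mathsf{OPT}+\varepsilon$.*

*(b) If every step draws uniformly from one training set of $N\ge2$ i.i.d. examples, then*

$$\overline{\mathsf{risk}}\le(1+O(\rho^2))\,\mathsf{OPT}+\varepsilon+O\big(\sqrt{\mathsf{OPT}\cdot\Delta}+\Delta\big),\qquad\Delta=\frac{k(C_{\mathcal F}+B)^2\log^3(2kN)}{N}.$$

The sketched statement is the case $\rho=C\alpha C_{\mathcal G}$ and $B=O(1)$.

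### 6.1 Proof Overview

In the first step, we couple the network to an infinite-width model $f+g(f)$ with $\|g\|_{\mathcal R}\le\rho$. This norm controls the Jacobian of $g$, which is why we train $\mathbf A$ and project (Section C.1).

In the second step, we identify the source of the floor. Write $z=f(x)$, $\zeta=\mathcal F(x)$ and $e=\mathcal H(x)-z-g(z)$. The mismatch $\zeta-z$ can have order $\alpha$ even when $e=0$, since the errors of the two layers can cancel. The analysis of [1] multiplies this mismatch by a Jacobian of order $\alpha$ and treats the product as noise. Its square is the floor $\alpha^4$.

However, $\mathrm{id}+\alpha\mathcal G$ is invertible. Hence, up to $O(|e|)$, the mismatch is a function $Y(z)$ of the learner's own feature (Section C.2). The idea of applying the inverse of the true link to the learner's prediction comes from the analysis of the Isotron [14, 15].

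In the third step, we show that the upper layer compensates for $Y$. This would require moving $g$ in the direction $\nabla g\cdot Y$, which has one derivative fewer than $g$ and may have infinite norm. But at a constrained stationary point with nonzero gradient, the parameter is parallel to the gradient. So only a quadratic form of the type $\langle g,\nabla g\cdot Y\rangle$ matters, and its top-order part cancels by symmetry. This is the mechanism of Kato's inequality for the Euler equations [16].

Appendix B proves such an inequality for the ReLU kernel, with constant $O(k)$. It follows that every approximately stationary point has nearly optimal risk, and SGD finds such points (Section C.3). Uniform convergence then gives the sample bound (Section C.4).

## 7 Proofs of Theorems 2 and 3

Let $x$ be uniform on $\{\pm1/\sqrt d\}^d$. For $S\subseteq[d]$ of size $q\ge1$, define

$$\mathcal F_S(x)=\frac{\sqrt d}{q}\sum_{i\in S}x_i,\qquad y=\mathcal H_S(x)=\mathcal F_S(x)+\alpha e^{\mathcal F_S(x)} .$$

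We have $\langle u,x\rangle=\mathbb E_w[2\langle (u,0),w\rangle\sigma(\langle w,\bar x\rangle)]$. So Concept 2 holds with $k=R=1$, $C_{\mathcal F}=2\sqrt d$ and $C_{\mathcal G}=e^2$, for every $q$. For a small absolute constant $\alpha$, Theorem 1(b) gives risk $\varepsilon$ from $\widetilde O(d/\varepsilon)$ samples in time $\mathsf{poly}(d,1/\varepsilon)$.

**Theorem 2** (restated). *Fix a kernel $K$ and inputs $x^{(1)},\dots,x^{(N)}$, with $N\le\frac12\binom dq$. On average over $|S|=q$, the best predictor of the form $\sum_iw_iK(\cdot,x^{(i)})$ has risk at least $\frac12\alpha^2q^{-2q}$.*

*Proof.* We count dimensions, as in [1]. Since $e^{\mathcal F_S}=\prod_{i\in S}\big(\cosh\frac1q+\sqrt d\,x_i\sinh\frac1q\big)$, the degree-$q$ Fourier part of $\mathcal H_S$ is $c_q\chi_S$, where $\chi_S$ is the parity on $S$ and $c_q\ge\alpha q^{-q}$.

The degree-$q$ parts of the available predictors form a space of dimension at most $N$. Let $\Pi$ be the orthogonal projection onto it. The risk for $S$ is at least $c_q^2(1-\|\Pi\chi_S\|^2)$, and $\sum_S\|\Pi\chi_S\|^2\le N$. ∎

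Taking $q$ to be an arbitrarily large constant, or $q=\lfloor\log d/(3\log\log d)\rfloor$, gives the two claims of Section 3.1.

**Theorem 3** (restated). *For $N\ge d\ge2$, every learner with $N$ samples has expected risk at least $(d-1)/(4N)$ on some noiseless instance of Concept 1 with $k=1$ and $C_{\mathcal F}=O(\sqrt d)$.*

*Proof.* We use the classical construction of [10]. Take $\mathcal G=0$ and $\mathcal F(x)=\langle u,x\rangle$, with $u$ uniform in $\{\pm1\}^d$. Put mass $1/(2N)$ on each of the basis vectors $\mathbf e_2,\dots,\mathbf e_d$, and the rest on $\mathbf e_1$. Each of those $d-1$ points is unseen with probability at least $1/2$. The expected squared error at an unseen point is at least $1$. ∎

# Appendix: Complete Proofs

Appendix A describes the function spaces. Appendix B proves the transport inequality. Appendix C proves Theorem 1.

## A Function Spaces

**A reference kernel.** Let $\pi(a)=(2\pi)^{-1/2}a^{-5/2}e^{-1/(2a)}$ be the density of the reciprocal of a $\chi^2_3$ variable. Its mean is $1$. Let $\gamma_a$ be the density of $\mathcal N(0,a\mathbf I_n)$. Define

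$$S(\omega)=\int_0^\infty\gamma_a(\omega)\pi(a)\,da\ \propto\ (1+|\omega|^2)^{-(n+3)/2},\qquad\Phi(x)=\int e^{i\langle\omega,x\rangle}S(\omega)\,d\omega=(1+|x|)e^{-|x|}.$$

The reproducing kernel Hilbert space of $\Phi(p-q)$ on $\mathbb R^n$ consists of the functions

$$Y(p)=\int e^{i\langle\xi,p\rangle}\sqrt{S(\xi)}\,y(\xi)\,d\xi,\qquad\|Y\|=\|y\|_{L^2}.\tag{A.1}$$

This is the Sobolev space $H^{(n+3)/2}(\mathbb R^n)$ with a rescaled norm. Let $\mathcal B$ be its restriction to the unit sphere. Every element of $\mathcal B$ has an extension of the same norm.

For unit $p,q$ and $t=\langle p,q\rangle$,

$$\Phi(p-q)=\sum_{j\ge0}\beta_jt^j,\qquad\beta_j=\frac1{j!}\int a^je^{-a}\pi(a)\,da=\Theta\big((j+1)^{-5/2}\big).$$

Therefore $\mathcal B$ consists of the series $f(p)=\sum_jT_j(p^{\otimes j})$ with tensor coefficients $T_j$, and $\|f\|^2$ is the minimum of $\sum_j\|T_j\|_F^2/\beta_j$. We may take the $T_j$ symmetric. For even $f$, we may use only even $j$.

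Write $p=(p',p_n)$ with $p_n\in\mathbb R$, and define the even function $b(p)=2p_np'$. For vector-valued $X$, let $\|X\|_{\rm w}=\sup_{|v|\le1}\|\langle v,X\rangle\|\le\|X\|$.

**Lemma A.1.** *The following hold with constants independent of $n$.*

*(a) For scalar $f$ and vector-valued $X,Y$ in $\mathcal B$, we have $|X(p)|\le\|X\|$ and*

$$\|fX\|\le C_0\|f\|\|X\|,\qquad\|\langle X,Y\rangle\|\le C_0\|X\|\|Y\|,\qquad\|\langle p,Y\rangle\|\le C_0\|Y\|.$$

*(b) Let $\mathcal G$ be as in Concept 1 and $n=k+1$. There is a constant $r_0>0$ such that, on $\{\|X\|_{\rm w}\le r_0\}$, the map $X\mapsto\mathcal G(b+X)$ has $\mathcal B$-norm $O(C_{\mathcal G})$ and is $O(C_{\mathcal G})$-Lipschitz from $\|\cdot\|_{\rm w}$ to $\mathcal B$.*

*Proof.* (a) The pointwise bound follows from $\Phi(0)=1$. A product of two series has coefficients $U_j=\sum_iT_i\otimes T'_{j-i}$, and

$$\|U_j\|_F^2\le\Big(\sum_i\beta_i\beta_{j-i}\Big)\sum_i\frac{\|T_i\|_F^2\|T'_{j-i}\|_F^2}{\beta_i\beta_{j-i}}.$$

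Since $\sum_i\beta_i\beta_{j-i}=O(\beta_j)$, the two product bounds follow. Contraction with $p$ raises each degree by one and preserves Frobenius norms, which gives the last bound.

(b) Let $|v|=1/\sqrt2$. The symmetric tensor of $\langle v,b\rangle^j=(2p_n\langle v,p'\rangle)^j$ has Frobenius norm $(2|v|)^j\binom{2j}{j}^{-1/2}\le|v|^j\sqrt{2j+1}$. Hence $\|\langle v,b\rangle^j\|=O((3/4)^j)$.

Choose $r_0=1/(8C_0)$. By (a) and the binomial expansion,

$$\|\langle v,b+X\rangle^i\|=O\big((7/8)^i\big),\qquad\|\langle v,b+X\rangle^i-\langle v,b+X'\rangle^i\|=O\big(i(7/8)^{i}\big)\|X-X'\|_{\rm w}.$$

Now sum the Taylor series, the $p_{\mathcal G}$ terms, and the squares of the $k$ coordinates. ∎

**The ReLU space.** We extend functions on the sphere by positive $1$-homogeneity, and evaluate them at $z\in\mathbb R^{n-1}$ through $\bar z$. Thus

$$X(z)=\ell\,X(p),\qquad\text{where }\ \ell=|\bar z|,\quad p=\bar z/\ell.\tag{A.2}$$

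Since $\sigma(u)=(u+|u|)/2$, a function (4.1) splits as $g(p)=Lp+g^+(p)$. Here $L=\frac12\mathbb E[av^\top]$, and $g^+(p)=\frac12\mathbb E[a\,|\langle v,p\rangle|]$ is even. The arc-cosine formula [7] states that

$$\mathbb E\,\sigma(\langle v,p\rangle)\sigma(\langle v,q\rangle)=\frac t4+\frac{\kappa(t)}{2\pi},\qquad\kappa(t)=\sqrt{1-t^2}+t\arcsin t.\tag{A.3}$$

The two summands are the kernels of the linear and even parts. We have $\kappa(0)=1$ and $\kappa''(t)=(1-t^2)^{-1/2}$. So the $j$-th Taylor coefficient of $\kappa$ is $\Theta(\beta_j)$ for even $j$, and it is zero for odd $j$. Comparing coefficients gives the following dimension-free form of a description due to Bach [3]:

$$\|L\|_F\le\|g\|_{\mathcal R},\qquad\|g^+\|=O(\|g\|_{\mathcal R}),\qquad\|X\|_{\mathcal R}=O(\|X\|)\ \text{ for even }X\in\mathcal B.\tag{A.4}$$

Let $\nabla$ denote the Jacobian in $z$. Cauchy–Schwarz gives

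$$|g(z)|\le\ell\|g\|_{\mathcal R},\qquad\|\nabla g\|_2,\ \|\nabla g^+\|_2\le\|g\|_{\mathcal R},\qquad\|\nabla g(z)-\nabla g(z')\|_2\le\|g\|_{\mathcal R}|z-z'|^{1/2}.\tag{A.5}$$

For the last bound, the signs of $\langle v,\bar z\rangle$ and $\langle v,\bar z'\rangle$ differ with probability at most $|z-z'|/\pi$. This event depends only on the direction of a planar projection of $v$. Conditional on it, $\mathbb E\langle v,u\rangle^2\le2$ for every unit $u$.

Finally, $b(\bar x/\sqrt2)=x$ for unit $x$. Apply Lemma A.1(b) to $\mathcal F$ in dimension $d+1$, and then (A.4) to $\mathcal F(b)/\sqrt2$. This shows that under Concept 1, $\mathcal F$ agrees on unit inputs with a function of ReLU norm $O(C_{\mathcal F})$. We may therefore assume $\|\mathcal F\|_{\mathcal R}=O(C_{\mathcal F})$ under both concepts.

## B The Transport Inequality

For a finite $\mathbb R^k$-valued measure $\mu$ on the sphere, the norm dual to $\mathcal B$ is

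$$\|\mu\|_*^2=\iint\Phi(p-q)\langle d\mu(p),d\mu(q)\rangle=\sum_j\beta_j\Big\|\int p^{\otimes j}\otimes d\mu\Big\|_F^2 .$$

The next lemma is a dual form of Kato's inequality [16]. Fourier symmetrization followed by Cauchy–Schwarz is a standard route to such inequalities; see [18]. We use the Gaussian mixture representation of $S$ to keep the constant linear in $n$.

**Lemma B.1.** *For every $\mathbb R^n$-valued $Y\in\mathcal B$,*

$$\Big|\iint\langle\nabla\Phi(p-q),Y(p)\rangle\,\langle d\mu(p),d\mu(q)\rangle\Big|\le O(n)\,\|Y\|\,\|\mu\|_*^2 .$$

*Proof.* By summing over coordinates, we may assume that $\mu$ is scalar. Extend $Y$ as in (A.1). Let $\hat\mu(\omega)=\int e^{i\langle\omega,p\rangle}d\mu$ and $\omega'=\omega+\xi$. The integral equals

$$I=i\iint\langle\omega S(\omega),y(\xi)\rangle\sqrt{S(\xi)}\ \hat\mu(\omega')\overline{\hat\mu(\omega)}\,d\omega\,d\xi,$$

where the pairing is bilinear and the convergence is absolute.

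*Symmetrization.* The substitution $\omega\mapsto-\omega-\xi$ preserves $\hat\mu(\omega')\overline{\hat\mu(\omega)}$ and replaces $\omega S(\omega)$ by $-\omega'S(\omega')$. Average the two expressions. Put $u=\sqrt S\,|\hat\mu|$, so that $\|u\|_{L^2}=\|\mu\|_*$. Then

$$2|I|\le\iint M(\omega,\omega')\,|y(\xi)|\,u(\omega)u(\omega'),\qquad M^2=\frac{S(\xi)\,|\omega S(\omega)-\omega'S(\omega')|^2}{S(\omega)S(\omega')}.$$

The function $M$ is symmetric. Split the domain according to which of $|\omega|,|\omega'|$ is larger, and apply Cauchy–Schwarz on each part. It then suffices to prove

$$\sup_{\omega'\neq0}\int_{|\omega|\le|\omega'|}M^2\,d\omega=O(n^2).\tag{B.1}$$

*A pointwise bound.* Let $\nu=n+3$ and $\mathbf e=\omega'/|\omega'|$. For $|\omega|\le|\omega'|$, we have $(|\omega|/|\omega'|)^\nu\le S(\omega')/S(\omega)\le1$ and $|\omega'|-|\omega|\le\langle\xi,\mathbf e\rangle$. By Bernoulli's inequality,

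$$|\omega|\big(S(\omega)-S(\omega')\big)\le S(\omega)\min\{|\omega|,\ \nu\langle\xi,\mathbf e\rangle\}.$$

Since $\omega S(\omega)-\omega'S(\omega')=\omega(S(\omega)-S(\omega'))-\xi S(\omega')$, we obtain

$$M^2\le2Z\,\frac{S(\omega)S(\xi)}{S(\omega')}+2|\xi|^2S(\xi),\qquad Z=\min\{|\omega|^2,\ \nu^2\langle\xi,\mathbf e\rangle^2\}.$$

The second term integrates to $2n$.

*Integrating the first term.* Write $S(\omega)$ and $S(\xi)$ as Gaussian mixtures with variances $a_1$ and $a_2$. Put $a=a_1+a_2$ and $Q=|\omega'|^2/a$. Then

$$\int Z\,S(\omega)S(\omega'-\omega)\,d\omega=\iint\pi(a_1)\pi(a_2)\,\gamma_a(\omega')\,\mathbb E[Z]\,da_1da_2,$$

where $\omega\sim\mathcal N(\frac{a_1}a\omega',\frac{a_1a_2}a\mathbf I)$ inside the expectation. Under this law,

$$\mathbb E|\omega|^2\le a_1(Q+n),\qquad\mathbb E\langle\xi,\mathbf e\rangle^2\le a_2+a_2^2Q/a.$$

Thus $\mathbb EZ\le a_1(Q+n)$. Bounding a minimum by a geometric mean also gives

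$$\mathbb EZ\le\nu^2a_2+\min\{a_1(Q+n),\ \nu^2a_2^2Q/a\}\le\nu a_2(\nu+Q+n).$$

Together these give $\mathbb EZ\le\min\{a_1,a_2\}\,\nu(2\nu+Q)$.

We have $\pi(a')\le2^{5/2}\pi(a)$ for $a'\in[a/2,a]$, and $\pi$ has mean $1$. Therefore

$$\int_0^a\min\{a_1,a-a_1\}\,\pi(a_1)\pi(a-a_1)\,da_1\le2^{7/2}\pi(a).$$

Also $\int Q\,\gamma_a(\omega')\pi(a)\,da=-\langle\omega',\nabla S(\omega')\rangle\le\nu S(\omega')$. Hence $\int ZS(\omega)S(\xi)\,d\omega=O(\nu^2)S(\omega')$, which proves (B.1). ∎

We now transfer this to the ReLU kernel. From here on, $n=k+1$. Let $Y\in\mathcal B$ be odd and $\mathbb R^k$-valued, and pad it with a zero last coordinate. With $D$ denoting the Jacobian of the homogeneous extension, define

$$\mathcal T(g)=\int\big\langle Dg^+(p)\,Y(p),\,d\mu(p)\big\rangle,\qquad h_\mu(v)=\int\sigma(\langle v,q\rangle)\,d\mu(q).$$

Let $g_\mu$ be the function (4.1) with coefficient $h_\mu$.

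**Lemma B.2** (transport).

*(a) $|\mathcal T(g_\mu)|\le O(k)\,\|Y\|\,\|h_\mu\|_{L^2}^2$.*

*(b) For every $g$ and every integer $J\ge1$,*

$$|\mathcal T(g)|\le O(1)\,\|g\|_{\mathcal R}\|Y\|\big(J\|h_\mu\|_{L^2}+J^{-1/4}\|\mu\|_{\rm TV}\big).$$

*If $g^+$ is constant on the sphere, then $|\mathcal T(g)|\le O(1)\|g\|_{\mathcal R}\|Y\|\|h_\mu\|_{L^2}$.*

*Proof.* Let $\mu^e$ be the average of $\mu$ and its image under $p\mapsto-p$. It has the same even moments as $\mu$, and its odd moments vanish. By (A.3), $\|\mu^e\|_*=O(\|h_\mu\|_{L^2})$.

(a) Differentiating the homogeneous extension of (A.3) gives

$$\mathcal T(g_\mu)=\frac1{2\pi}\iint\Lambda(p,q)\langle d\mu(p),d\mu(q)\rangle,\qquad\Lambda(p,q)=\big\langle\sqrt{1-t^2}\,p+\arcsin(t)\,q,\ Y(p)\big\rangle .$$

Since $Y$ is odd, $\Lambda$ is even in each argument. So we may replace $\mu$ by $\mu^e$. Put $E(t)=e^{-\sqrt{2-2t}}$ and

$$R_1(t)=\arcsin t-E(t)+E(-t),\qquad R_2(t)=\sqrt{1-t^2}+E(t)+E(-t).$$

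Because $\nabla\Phi(p-q)=E(t)(q-p)$, we have

$$\Lambda=\langle\nabla\Phi(p-q)+\nabla\Phi(p+q),Y(p)\rangle+R_1(t)\langle q,Y(p)\rangle+R_2(t)\langle p,Y(p)\rangle.$$

The two $\nabla\Phi$ terms have the same integral against $\mu^e$, and Lemma B.1 bounds it.

The functions $R_1,R_2$ are analytic off the real rays $|t|\ge1$. With $r=\sqrt{2-2t}$, the parts of $\arcsin t$, $E(t)$ and $\sqrt{1-t^2}$ that are odd in $r$ begin with $-r$, $-r$ and $r$, respectively. So the square-root terms of $R_1,R_2$ cancel at $t=1$, and by parity also at $t=-1$. Near $\pm1$, each $R_i$ is thus an analytic function plus $(1\mp t)^{3/2}$ times an analytic function. By singularity analysis [11, Chapter VI], such a function has Taylor coefficients $O((j+1)^{-5/2})=O(\beta_j)$.

By Cauchy–Schwarz and the dual form of Lemma A.1(a), all scalar $f_1,f_2\in\mathcal B$ then satisfy

$$\Big|\iint R_i(t)f_1(p)f_2(q)\langle d\mu^e(p),d\mu^e(q)\rangle\Big|\le O(1)\|f_1\mu^e\|_*\|f_2\mu^e\|_*\le O(1)\|f_1\|\|f_2\|\|\mu^e\|_*^2.$$

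Apply this to each term of $\sum_lY_l(p)q_l$, and to $\langle p,Y(p)\rangle\cdot1$. The two remainders contribute $O(\sqrt n)\|Y\|\|\mu^e\|_*^2$.

(b) Write $g^+=\sum_{j\text{ even}}T_j(p^{\otimes j})$, with symmetric coefficients of minimal norm. Then

$$Dg^+\,Y=\sum_{j\text{ even}}\Big[j\,T_j(p^{\otimes(j-1)}\otimes Y)+(1-j)\,T_j(p^{\otimes j})\langle p,Y\rangle\Big].$$

By Lemma A.1(a), the terms with $j\le J$ form an even function of norm $O(J)\|g^+\|\|Y\|$. Its integral is at most this norm times $\|\mu^e\|_*$. With $J=1$, this already proves the last claim of the lemma.

For the other terms, split $Y(p)$ into its components along $p$ and orthogonal to $p$. The $j$ placements of the orthogonal component give orthogonal tensors, so the $j$-th term has size at most $\sqrt{j+1}\,\|T_j\|_F|Y(p)|$. The terms with $j>J$ are therefore uniformly bounded by

$$\|g^+\|\|Y\|\Big(\sum_{j>J}(j+1)\beta_j\Big)^{1/2}=O(J^{-1/4})\|g^+\|\|Y\|.$$

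Now use (A.4). ∎

## C Theorem 1 Proof Details

Let $w\in\mathbb R^{d+1}$ and $v\in\mathbb R^{k+1}$ be independent standard Gaussians. The infinite-width parameter is a square-integrable function $a(w,v)\in\mathbb R^k$, with the $L^2$ norm and inner product. Define

$$f_a(x)=\lambda\,\mathbb E[a\,\sigma(\langle w,\bar x\rangle)],\qquad g_a(z)=\mathbb E[a\,\sigma(\langle v,\bar z\rangle)],\qquad\mathsf{out}_a=f_a+g_a\circ f_a .$$

Let $\Omega=\{\|a\|\le\rho\}$, and let $\Pi$ be the projection onto $\Omega$. With $z=f_a(x)$ and $r=y-\mathsf{out}_a(x)$, the negative gradient of $\frac12|r|^2$ is

$$h(a;x,y)=\lambda\,(\mathbf I+\nabla g_a(z))^\top r\ \sigma(\langle w,\bar x\rangle)+r\,\sigma(\langle v,\bar z\rangle).$$

Put $h(a)=\mathbb E_{\mathcal D}\,h(a;x,y)$ and $\mathsf{Obj}(a)=\frac12\mathsf{risk}(\mathsf{out}_a)$. We measure stationarity by

$$\mathsf{gap}(a)=\max_{a'\in\Omega}\langle h(a),a'-a\rangle=\rho\|h(a)\|-\langle h(a),a\rangle.$$

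The letter $P$ denotes a polynomial in $k,C_{\mathcal F},B,\rho^{-1}$ that may change from line to line. It does not depend on $T$, $m$ or $\mathcal D$. By (A.5), all $a,a'\in\Omega$ satisfy

$$|\mathsf{out}_a(x)|=O(C_{\mathcal F}),\qquad\|h(a;x,y)\|\le P,\qquad\|h(a;x,y)-h(a';x,y)\|\le P\|a-a'\|^{1/2}.\tag{C.1}$$

### C.1 Coupling

**Lemma C.1.** *For $m$ as in Theorem 1, the following holds with probability $0.99$ over $\Theta_0$. For every sequence of examples there are $a_0,\dots,a_T\in\Omega$, with $a_t$ determined by $\Theta_0$ and the first $t$ examples, such that*

$$\sup_{|x|=1}|\mathsf{out}(\Theta_t;x)-\mathsf{out}_{a_t}(x)|\le\eta^2,\qquad\big\|a_{t+1}-\Pi\big(a_t+\eta h(a_t;x_t,y_t)\big)\big\|\le\eta^2.$$

*Proof.* Let $P'$ denote a polynomial in $P,T,d,\log m$. We write $\approx$ for equality up to $P'm^{-1/30}=P's^{-1/3}$.

*The good event.* The $i$-th rows of $\mathbf W_0$ and $\mathbf V_0$ are $\lambda sw_i/\sqrt m$ and $sv_i/\sqrt m$, and the $i$-th column of $\mathbf A_0$ is $o_i/\sqrt m$. Here the $(w_i,v_i,o_i)$ are i.i.d. standard Gaussian vectors. With probability $0.99$, all their coordinates are at most $P'$ in absolute value, and the following holds.

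(E) Let each of $\xi,\xi'$ be a coordinate function or the constant $1$, and let $H,H'$ be any two affine halfspaces. Then the empirical mean of $\xi\xi'\mathbb 1_{H\cap H'}$ is within $P'/\sqrt m$ of its expectation.

Indeed, the sets $H\cap H'$ have VC dimension $O(d+k)$. Symmetrization, Sauer's lemma and Massart's lemma bound the expected supremum by $O(\sqrt{(d+k)\log m/m})$ for each pair $\xi,\xi'$. Markov's inequality then gives (E).

*Weights in the ball.* Put $\phi(x)=m^{-1/2}(\sigma(\langle w_i,\bar x\rangle))_i$, $\psi(z)=m^{-1/2}(\sigma(\langle v_i,\bar z\rangle))_i$ and $\mathbf M=s(\mathbf A-\mathbf A_0)$. For any weights in the ball of Algorithm 1, we have $\|\mathbf M\|_F\le1$, $\|\mathbf A\|_2\le P'$, and

$$|\sigma(\mathbf W\bar x)-\lambda s\phi(x)|\le2/s,\qquad|\sigma(\mathbf V\bar z)-s\psi(z)|\le|\bar z|/s .$$

Let $|z|\le P'$. By (E), each of $s\mathbf A_0\phi$, $s\mathbf A_0\psi$ and $s\mathbf A_0\nabla\psi$ is $\approx0$. We claim that

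$$\mathsf{out}_1(x)\approx\lambda\mathbf M\phi(x),\qquad\mathbf A\sigma(\mathbf V\bar z)\approx\mathbf M\psi(z),\qquad\nabla_z\mathbf A\sigma(\mathbf V\bar z)\approx\mathbf M\nabla\psi(z).\tag{C.2}$$

The first two relations are immediate. For the third, we must also bound the effect of sign changes. Neuron $i$ changes sign only if $|\langle v_i,\bar z\rangle|\le s^{-4/3}|\bar z|$, or if its row of $\mathbf V$ has moved by at least $s^{-1/3}/\sqrt m$. By (E) and $\|\mathbf V-\mathbf V_0\|_F\le1/s$, there are at most $P'ms^{-4/3}$ such neurons. Restricted to them, $\mathbf A$ has Frobenius norm at most $P's^{-2/3}$, and $\mathbf V_0$ has Frobenius norm at most $P's^{1/3}$. Their contribution is therefore $\approx0$.

*The trajectory.* Consider the finite network at step $t$. Let $z_t=\mathsf{out}_1(x_t)$, let $r_t$ be the residual, and let $u_t=(\mathbf I+\nabla_z\mathbf A_t\sigma(\mathbf V_t\bar z_t))^\top r_t$. By (C.2), all three have norm at most $P'$. Let $c_t\in(0,1]$ be the factor by which the projection shrinks the displacement from $\Theta_0$. Then

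$$\mathbf M_{t+1}=c_t\mathbf M_t^+,\qquad\mathbf M_t^+=\mathbf M_t+\frac\eta s\big(u_t\sigma(\mathbf W_t\bar x_t)^\top+r_t\sigma(\mathbf V_t\bar z_t)^\top\big).$$

The gradients in $\mathbf W$ and $\mathbf V$ have norm at most $P'$. So $s(\mathbf W-\mathbf W_0)\approx0$ and $s(\mathbf V-\mathbf V_0)\approx0$, both before and after every projection.

Using the same $c_t,u_t,r_t,z_t$, define $\tilde a_0=0$ and

$$\tilde a_{t+1}=c_t\tilde a_t^+,\qquad\tilde a_t^+=\tilde a_t+\eta\big(\lambda u_t\sigma(\langle w,\bar x_t\rangle)+r_t\sigma(\langle v,\bar z_t\rangle)\big).$$

Because the two recursions share their coefficients, their discrepancies only add up. Hence $\mathbf M_t\approx m^{-1/2}(\tilde a_t(w_i,v_i))_i$, and likewise for $\mathbf M_t^+$ and $\tilde a_t^+$.

Each $\tilde a_t$ and $\tilde a_t^+$ is a combination of at most $2T$ ReLU features, with coefficients at most $P'$. By (E), the three right sides of (C.2) are therefore $\approx f_{\tilde a_t}(x)$, $g_{\tilde a_t}(z)$ and $\nabla g_{\tilde a_t}(z)$. Similarly, $\|\mathbf M_t^+\|_F\approx\|\tilde a_t^+\|$. The function $u\mapsto\min\{1,\rho/u\}$ is $\rho^{-1}$-Lipschitz, so $\tilde a_{t+1}\approx\Pi\tilde a_t^+$.

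Set $a_t=\Pi\tilde a_t$. Then $a_t\approx\tilde a_t$ and $\mathsf{out}(\Theta_t;\cdot)\approx\mathsf{out}_{a_t}$. By (A.5), $\tilde a_t^+$ is within $P'm^{-1/60}$ of $a_t+\eta h(a_t;x_t,y_t)$. A polynomially large $m$ makes all these errors small enough. ∎

### C.2 Existential

The two layers share the parameter $a$. We first check that they can still be prescribed separately.

**Lemma C.2.** *For all $f,g$ of finite ReLU norm, there is $a$ such that $f_a=f$ on unit inputs, $g_a=g$, and $\|a\|\le3\|f\|_{\mathcal R}/\lambda+2\|g\|_{\mathcal R}$.*

*Moreover, write $h(a)=h_1(w)+h_2(v)$ according to the two terms in its definition. Then $\|h_2\|\le2\|h(a)\|$ and $\|h_1\|\le3\|h(a)\|$.*

*Proof.* Let $\theta(w)=1-2w_{d+1}/\sqrt\pi$. Then $\mathbb E\theta=1$ and $\|\theta\|\le2$. For unit $x$,

$$\mathbb E[\theta\,\sigma(\langle w,\bar x\rangle)]=\frac1{\sqrt\pi}-\frac2{\sqrt\pi}\cdot\frac12=0.$$

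Let $a_1(w)$ and $a_2(v)$ represent $f/\lambda$ and $g$ with minimal norm. Then $a=a_1-\theta\,\mathbb Ea_1+\theta a_2$ has the required properties.

The same identities give $\langle h(a),\theta h_2\rangle=\|h_2\|^2$. Hence $\|h_2\|\le2\|h(a)\|$, and the bound on $h_1$ follows. ∎

The next lemma recovers the hidden quantities $\alpha\mathcal G(\zeta)$ and $\zeta-z$ from the learner's feature $z$, up to the prediction error. We use the convention (A.2).

**Lemma C.3** (decoding). *Suppose $\alpha C_{\mathcal G}\le\rho\le c$ and $\|g\|_{\mathcal R}\le\rho$. There are an even $\Gamma\in\mathcal B$ and an odd $Y\in\mathcal B$, with $\|\Gamma\|=O(\alpha C_{\mathcal G})$ and $\|Y\|=O(\rho)$, such that the following holds.*

*Let $z\in\mathbb R^k$. Let $|\zeta|=1$ under Concept 1, or $|\zeta|\le R$ under Concept 2. With $e=\zeta+\alpha\mathcal G(\zeta)-z-g(z)$,*

$$|\Gamma(z)-\alpha\mathcal G(\zeta)|=O(\rho|e|),\qquad|Y(z)-(\zeta-z)|=O(|e|).\tag{C.3}$$

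*Proof under Concept 1.* We solve for two even functions. The function $X$ will represent $\zeta-z$, and $\tau$ will represent $\ell/\sqrt2-1$. Write $g=Lp+g^+$ and $Z=(1+\tau)^2b+X$, and define

$$\begin{aligned}
\mathcal M_1(\tau,X)&=-\tfrac12\tau^2-\tfrac12(1+\tau)^2\langle b,X\rangle-\tfrac14\langle X,X\rangle,\\
\mathcal M_2(\tau,X)&=2(1+\tau)^2p_nLp+\sqrt2\,(1+\tau)g^+-\alpha\mathcal G(Z).
\end{aligned}$$

*A fixed point.* The map $\mathcal M=(\mathcal M_1,\mathcal M_2)$ preserves evenness. Suppose $\|\tau\|,\|X\|\le r_1$ for a small constant $r_1$. Since $\|b\|_{\rm w}=O(1)$, we have $\|Z-b\|_{\rm w}\le r_0$. By Lemma A.1 and (A.4):

- $\mathcal M_1$ is $O(r_1)$-Lipschitz in $\tau$, and $K$-Lipschitz in $X$ for an absolute constant $K\ge1$.
- $\mathcal M_2$ has norm $O(\rho)$ and is $O(\rho)$-Lipschitz in both arguments.

Use the norm $\|\tau\|+4K\|X\|$. Choose $r_1$ small, and then $c$ small. Then $\mathcal M$ is a $\frac12$-contraction of the ball of radius $r_1$ into itself. Since $\mathcal M(0,0)$ has norm $O(\rho)$, it has an even fixed point $(\tau,X)$ of norm $O(\rho)$. Define

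$$Y=p_nX,\qquad\Gamma=\sqrt2\,(1+\tau)\,p_n^2\,\alpha\mathcal G(Z).$$

These have the required parities and norms. At $p=\bar z/\ell$ we have $p_n=1/\ell$, so

$$Y(z)=X(p),\qquad\Gamma(z)=\frac{\sqrt2\,(1+\tau(p))}{\ell}\,\alpha\mathcal G(Z(p)).\tag{C.4}$$

*Large errors.* We have $|g(z)|\le\rho\ell$ and $|\alpha\mathcal G(\zeta)|\le\rho$, so $\ell\le3(1+|e|)$. If $|e|$ exceeds any fixed positive constant, then $\ell=O(|e|)$. In that case (C.3) follows from the norm bounds.

*Small errors.* Let $|e|$ be at most a sufficiently small constant. Evaluating the formulas for $\mathcal M$ at the point $p$ gives a map $\mathcal M^p$ on $\mathbb R\times\mathbb R^k$. Since $|b(p)|\le1$, the same estimates make it a $\frac12$-contraction on the ball of radius $r_1$. Its fixed point is $(\tau(p),X(p))$.

Put $X'=\zeta-z$ and $\tau'=\ell/\sqrt2-1$. Since $|\bar\zeta|=\sqrt2$, we have $|\tau'|\le|X'|\le|e|+O(\rho)$. So $(\tau',X')$ lies in the ball. Also $(1+\tau')^2b(p)=z$, and therefore

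$$\mathcal M^p_1(\tau',X')=-\tfrac12\tau'^2-\tfrac14(|\zeta|^2-|z|^2)=\tau',\qquad\mathcal M_2^p(\tau',X')=g(z)-\alpha\mathcal G(\zeta)=X'-e.$$

By contraction, $|\tau(p)-\tau'|+|X(p)-X'|=O(|e|)$. Hence also $|Z(p)-\zeta|=O(|e|)$, and (C.4) gives (C.3). ∎

*Proof under Concept 2.* Multiply $\mathcal G$ by a smooth cutoff that equals $1$ on the ball of radius $R$ and is supported inside the ball of radius $R+1$. For small $c$, the map $U=\mathrm{id}+\alpha\mathcal G$ is a diffeomorphism, and it is the identity outside the larger ball. The function $\Psi=\alpha\mathcal G\circ U^{-1}$ is supported in that ball, and $\|\Psi\|_{C^{k+4}}=O(\alpha C_{\mathcal G})$. Moreover,

$$\alpha\mathcal G(\zeta)=\Psi(z+g(z)+e).\tag{C.5}$$

Let $\ell_0=4(R+2)$. If $\ell\ge\ell_0$, then $|z+g(z)|\ge\ell/4+R+1$. In that case $\Psi(z+g(z))=0$ and $|e|\ge\ell/4$.

Choose a smooth $\chi:\mathbb R^n\to[0,1]$, compactly supported in $\{p_n>0\}$, that equals $1$ on the spherical cap $\{p_n\ge1/\ell_0\}$. On the sphere, let

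$$\Gamma_0(p)=\chi(p)\,p_n\,\Psi\Big(\frac{p'+g(p)}{p_n}\Big),\qquad Y_0=\chi g-\Gamma_0 .$$

We use the standard Sobolev composition estimate (see [20, Lemma A.9]): if $\varsigma>n/2$ and $\|u\|_{H^\varsigma}\le K$, then

$$\|\Psi\circ u-\Psi(0)\|_{H^\varsigma}\le C(n,\varsigma,K)\,\|\Psi\|_{C^{\lfloor\varsigma\rfloor+2}}.$$

Take $\varsigma=(n+3)/2$. Extend $g$ from the sphere to $H^\varsigma(\mathbb R^n)$, and let $u$ be $(p'+g)/p_n$ times a slightly larger cutoff. This gives $\|\Gamma_0\|=O(\alpha C_{\mathcal G})$, and so $\|Y_0\|=O(\rho)$.

Set $\Gamma(p)=\Gamma_0(p)+\Gamma_0(-p)$ and $Y(p)=Y_0(p)-Y_0(-p)$. Then $\Gamma(z)=\Psi(z+g(z))$ for all $z$, so (C.5) gives the first bound in (C.3). For the second,

$$Y(z)-(\zeta-z)=(\chi(p)-1)g(z)-e+\big(\alpha\mathcal G(\zeta)-\Gamma(z)\big).$$

The first term vanishes unless $\ell\ge\ell_0$, and then it is at most $4\rho|e|$. ∎

### C.3 Optimization

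**Lemma C.4** (nearly stationary points are nearly optimal). *Under the hypotheses of Theorem 1, every $a\in\Omega$ and every integer $J\ge1$ satisfy*

$$\mathsf{risk}(\mathsf{out}_a)\le(1+O(\rho^2))\,\mathsf{OPT}+O(J^2)\,\mathsf{gap}(a)+PJ^{-1/4}.$$

*If $\mathbb E[y\mid x]=\mathcal H(x)$, the factor $1+O(\rho^2)$ can be replaced by $1$.*

*Proof.* Write $g=g_a$, $h=h(a)$, $z=f_a(x)$ and $\zeta=\mathcal F(x)$. Let $r=y-\mathsf{out}_a(x)$ and $e=\mathcal H(x)-\mathsf{out}_a(x)$. Split $\nabla g=L'+\nabla g^+$, where $L'$ is the constant Jacobian of the linear part.

Take $\Gamma,Y$ from Lemma C.3. By (A.4) and the choice of $C$, we have $\|\Gamma\|_{\mathcal R}\le\rho/16$ and $3\|\mathcal F\|_{\mathcal R}/\lambda\le\rho/8$.

*A comparison point inside the ball.* By Lemma C.2, there is $a'$ with

$$f_{a'}=\mathcal F,\qquad g_{a'}=\Gamma-L'(g-\Gamma),\qquad\|a'\|\le\rho/8+2(\rho/16+2\rho^2)\le\rho/2 .$$

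Consequently,

$$\langle h,a'-a\rangle\le\mathsf{gap}(a)-\tfrac12\rho\|h\|.\tag{C.6}$$

On the other hand, the definition of $h$ gives

$$\begin{aligned}
\langle h,a'-a\rangle&=\mathbb E\big\langle r,\ (\mathbf I+\nabla g(z))(\zeta-z)+g_{a'}(z)-g(z)\big\rangle\\
&=\mathbb E\langle r,e+\mathsf{err}\rangle+\mathbb E\langle r,\nabla g^+(z)Y(z)\rangle,
\end{aligned}\tag{C.7}$$

where

$$\mathsf{err}=(\mathbf I+L')\big(\Gamma(z)-\alpha\mathcal G(\zeta)\big)+L'e+\nabla g^+(z)\big(\zeta-z-Y(z)\big).$$

By (C.3) and (A.5), $|\mathsf{err}|\le\gamma|e|$ pointwise, for some $\gamma=O(\rho)\le\frac12$.

*The transport term.* Define the measure $\mu=\mathbb E[\ell\,r\,\delta_p]$, with $\ell,p$ as in (A.2). Then $h_\mu=h_2$ and $\|\mu\|_{\rm TV}\le P$. The last term of (C.7) is $\mathcal T(g)$. We claim that

$$|\mathcal T(g)|\le\tfrac12\rho\|h\|+J^2\mathsf{gap}(a)+PJ^{-1/4}.\tag{C.8}$$

If $h=0$, then $h_2=0$ by Lemma C.2, and Lemma B.2(b) gives the claim. Otherwise let $\hat a=\rho h/\|h\|$. On the sphere, $g_h$ equals $g_\mu$ plus the constant $\mathbb Eh_1/\sqrt{2\pi}$. Lemmas B.2 and C.2, together with $\rho\le c/k$, give

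$$|\mathcal T(g_{\hat a})|=\frac{\rho}{\|h\|}|\mathcal T(g_h)|\le O(k\rho^2)\|h\|\le\tfrac14\rho\|h\|.$$

Next, $\|a-\hat a\|\le2\rho$, and

$$\|a-\hat a\|^2\le2\rho^2-2\langle a,\hat a\rangle=2\rho\,\mathsf{gap}(a)/\|h\|.$$

By Lemma B.2(b) and the arithmetic–geometric mean inequality,

$$|\mathcal T(g_{a-\hat a})|\le O(\rho J)\sqrt{\rho\|h\|\,\mathsf{gap}(a)}+PJ^{-1/4}\le\tfrac14\rho\|h\|+J^2\mathsf{gap}(a)+PJ^{-1/4}.$$

Since $\mathcal T$ is linear, this proves (C.8).

*Conclusion.* When we combine (C.6), (C.7) and (C.8), the terms in $\|h\|$ cancel:

$$\mathbb E\langle r,e+\mathsf{err}\rangle\le(1+J^2)\,\mathsf{gap}(a)+PJ^{-1/4}.$$

Now $y-\mathcal H(x)=r-e$, and

$$|r-e|^2\ge|r|^2-2\langle r,e+\mathsf{err}\rangle-2\gamma|r||e|+|e|^2\ge(1-\gamma^2)|r|^2-2\langle r,e+\mathsf{err}\rangle.$$

Taking expectations gives the first claim.

Suppose that $\mathbb E[y\mid x]=\mathcal H(x)$. Since $e$ and $\mathsf{err}$ depend only on $x$, we have $\mathbb E\langle r,e+\mathsf{err}\rangle\ge(1-\gamma)\mathbb E|e|^2$. Also $\mathbb E|e|^2=\mathsf{risk}(\mathsf{out}_a)-\mathsf{OPT}$. This gives the second claim. ∎

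It remains to show that single-example SGD makes the gap small. We apply the usual regret calculation for projected gradient descent on short windows of time.

**Lemma C.5.** *If the examples are i.i.d. from $\mathcal D$, the sequence of Lemma C.1 satisfies $\frac1T\sum_{t<T}\mathbb E\,\mathsf{gap}(a_t)\le PT^{-1/8}$.*

*Proof.* Let $K=\lceil T^{1/4}\rceil$ and $\delta=T^{-5/8}$. Fix $t_0\le T-K$. Let $\hat a\in\Omega$ attain the maximum in $\mathsf{gap}(a_{t_0})$, and put $a^\circ=a_{t_0}+\delta(\hat a-a_{t_0})\in\Omega$.

By (C.1), the first-order Taylor error of $\mathsf{Obj}$ between $a,a'\in\Omega$ is at most $P\|a-a'\|^{3/2}$. For $t_0\le t<t_0+K$, we have $\|a_t-a^\circ\|\le P(\eta K+\delta)\le PT^{-1/2}$. Expanding once at $a_t$ and once at $a_{t_0}$ gives

$$\mathsf{Obj}(a_t)-\langle h(a_t),a^\circ-a_t\rangle-PT^{-3/4}\le\mathsf{Obj}(a^\circ)\le\mathsf{Obj}(a_{t_0})-\delta\,\mathsf{gap}(a_{t_0})+PT^{-3/4}.$$

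Projection is nonexpansive, so Lemma C.1 gives

$$\|a_{t+1}-a^\circ\|^2\le\|a_t-a^\circ\|^2-2\eta\langle h(a_t;x_t,y_t),a^\circ-a_t\rangle+P\eta^2 .$$

The example $(x_t,y_t)$ is independent of $(a_t,a^\circ)$. Taking expectations and telescoping over the window,

$$\frac1K\sum_{t=t_0}^{t_0+K-1}\mathbb E\langle h(a_t),a^\circ-a_t\rangle\le\frac{(2\rho\delta)^2}{2\eta K}+P\eta\le PT^{-3/4}.$$

Therefore

$$\delta\,\mathbb E\,\mathsf{gap}(a_{t_0})\le\frac1K\sum_{j<K}\mathbb E\big[\mathsf{Obj}(a_{t_0})-\mathsf{Obj}(a_{t_0+j})\big]+PT^{-3/4}.$$

Sum over $t_0=0,\dots,T-K$. For each $j$, the differences telescope to at most $PK$, since $0\le\mathsf{Obj}\le P$. So these gaps sum to at most $PT^{1/4}/\delta=PT^{7/8}$. The remaining indices contribute at most $PK$. ∎

### C.4 Generalization

We use the following case of Srebro, Sridharan and Tewari [19, Theorem 1]. Suppose that a class of real functions has worst-case Rademacher complexity $\mathfrak R_N$, and that its squared losses are at most $b_0$. With probability $1-\delta$, the true and empirical squared losses of all its members satisfy

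$$\mathcal L\le\widehat{\mathcal L}+O\Big(\sqrt{\widehat{\mathcal L}\,\Delta_0}+\Delta_0\Big),\qquad\Delta_0=\mathfrak R_N^2\log^3N+\frac{b_0\log(1/\delta)}N .$$

**Lemma C.6.** *With probability $1-1/N$ over the training set, every $a\in\Omega$ satisfies*

$$\mathsf{risk}(\mathsf{out}_a)\le\widehat{\mathsf{risk}}(\mathsf{out}_a)+O\Big(\sqrt{\widehat{\mathsf{risk}}(\mathsf{out}_a)\,\Delta}+\Delta\Big).$$

*Proof.* Fix unit inputs $x_1,\dots,x_N$. Let $\epsilon_i$ be independent random signs, and put $z_i=f_a(x_i)$. By Cauchy–Schwarz,

$$\mathbb E_\epsilon\sup_{a\in\Omega}\Big|\sum_i\epsilon_i\bar z_i\Big|^2\le(\lambda^2\rho^2+1)N=O(C_{\mathcal F}^2N).$$

The contraction principle [17, Theorem 4.12] states that applying $\sigma$ to each term increases the expected squared supremum of a Rademacher sum by a factor of at most $4$. Hence

$$\mathbb E_\epsilon\sup_a\Big|\sum_i\epsilon_ig_a(z_i)\Big|^2\le\rho^2\,\mathbb E_v\mathbb E_\epsilon\sup_a\Big|\sum_i\epsilon_i\sigma(\langle v,\bar z_i\rangle)\Big|^2\le4\rho^2(k+1)\cdot O(C_{\mathcal F}^2N).$$

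Since $\rho\le c/k$, each coordinate of $\mathsf{out}_a$ has $\mathfrak R_N=O(C_{\mathcal F}/\sqrt N)$. Apply the cited theorem to each coordinate, with $b_0=O((C_{\mathcal F}+B)^2)$ and $\delta=1/(kN)$. Then sum over coordinates using Cauchy–Schwarz. ∎

### C.5 Proof of Theorem 1

Condition on the event of Lemma C.1, which depends on neither $\mathcal D$ nor $\mathcal H$. On this event, the risks of $\mathsf{out}(\Theta_t;\cdot)$ and $\mathsf{out}_{a_t}$ differ by at most $P\eta^2$.

(a) Apply Lemma C.4 to each $a_t$ with $J=\lceil T^{1/18}\rceil$, and average using Lemma C.5. This gives

$$\frac1T\sum_{t<T}\mathbb E\,\mathsf{risk}(\mathsf{out}_{a_t})\le(1+O(\rho^2))\,\mathsf{OPT}+PT^{-1/72}.\tag{C.9}$$

The leading factor is $1$ when $\mathbb E[y\mid x]=\mathcal H(x)$. Taking $T\ge(P/\varepsilon)^{72}$ proves (a).

(b) Conditional on the training set, the examples are i.i.d. from the empirical distribution. Our hypotheses constrain only the support of the distribution, so (C.9) applies to the empirical risk. The empirical risk of $\mathcal H$ has expectation $\mathsf{OPT}$. Hence

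$$\frac1T\sum_{t<T}\mathbb E\,\widehat{\mathsf{risk}}(\mathsf{out}_{a_t})\le(1+O(\rho^2))\,\mathsf{OPT}+PT^{-1/72}.$$

Now apply Lemma C.6 and Jensen's inequality. By (C.1), the failure event of Lemma C.6 contributes $O((C_{\mathcal F}+B)^2/N)=O(\Delta)$. We obtain

$$\overline{\mathsf{risk}}\le(1+O(\rho^2))\,\mathsf{OPT}+O\big(\sqrt{\mathsf{OPT}\cdot\Delta}+\Delta\big)+PT^{-1/72}.$$

Taking $T\ge(P/\varepsilon)^{72}$ again completes the proof. ∎
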